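\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\opt}{\textnormal{\textsf{opt}}}
\newcommand{\Hide}{\textnormal{\textsf{Hide}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Round Compression for Vertex Cover\\ Is Optimal in Dynamic Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Round compression yields an $O(\log n)$-approximate vertex cover in $O(\log\log n)$ rounds of parallel computation with linear memory per machine (Assadi, arXiv 2017). The same number of passes suffices over a dynamic graph stream with $\Ot(n)$ space. We prove that this number of passes is optimal, even for estimating the \emph{size} of a minimum vertex cover or a maximum matching of a bipartite graph.

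For $2\le\alpha\le\sqrt n$, we show that an $\alpha$-approximation of the size in $\Ot(n)$ space needs $\Omega(\log(\log n/\log\alpha))$ passes, and round compression attains this bound once $\alpha\ge 34\log n$. In a single pass, every $n^{o(1)}$-approximation of the size needs $n^{2-o(1)}$ space. The best previous bound we know of for large constant factors was linear in $n$.

Our hard streams have polynomial length and end in a simple graph, but contain parallel edges along the way. The lower bounds also apply to parallel algorithms in which a coordinator gathers one linear sketch per round. They do not apply to unrestricted parallel algorithms.
\end{abstract}

\section{Introduction}

Czumaj et al.~\cite{CLMMOS} introduced round compression to approximate matchings in the massively parallel computation (MPC) model. Assadi~\cite{A17} adapted it to minimum vertex cover and obtained an $O(\log n)$-approximation in $O(\log\log n)$ rounds with linear memory per machine. The approximation ratio soon fell to a constant~\cite{ABBMS} and to $2+\varepsilon$~\cite{GGKMR}. The number of rounds has not fallen, even for the original ratio of $O(\log n)$.

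A superconstant lower bound for unrestricted MPC would imply new circuit lower bounds~\cite{RVW}. One can still ask whether $\log\log n$ rounds are needed by algorithms that repeatedly collect $\Ot(n)$ bits of linear information, such as degrees and sparse induced subgraphs. These algorithms are captured by dynamic graph streams~\cite{AGM}, in which edges are both inserted and deleted.

Much is known in this model about \emph{finding} a solution. In one pass, finding an $\alpha$-approximate vertex cover takes $\Omega(n^2/\alpha^2)$ space~\cite{DK}. With $\Ot(n)$ space, finding an $O(1)$-approximate matching takes $\Theta(\log\log n)$ passes~\cite{ABKNS}. Much less is known about estimating the \emph{value} of the optimum. For one pass, Assadi, Khanna and Li~\cite{AKL} left a gap between $\Omega(n/\alpha^2)$ and $\Ot(n^2/\alpha^4)$. The superlinear lower bounds we are aware of, such as those of~\cite{AKL,AS}, concern factors close to $1$. To our knowledge, even a one-pass constant-factor estimate in $\Ot(n)$ space had not been ruled out.

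We show that a crude estimate of the value already needs as many passes as round compression takes to find a cover. Our streams may contain parallel edges at intermediate times; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:passes}
Let $2\le\alpha\le\sqrt n$. A randomized dynamic streaming algorithm that uses $\Ot(n)$ space and $\alpha$-approximates the minimum vertex cover size, or the maximum matching size, needs
\[
\Omega\Big(\log\frac{\log n}{\log\alpha}\Big)
\]
passes, even on bipartite graphs. If $\alpha\ge34\log n$, then $O(\log(\log n/\log\alpha))$ passes and $\Ot(n)$ space suffice to find an $\alpha$-approximate vertex cover of any graph.
\end{theorem}

In particular, every constant or polylogarithmic factor needs $\Omega(\log\log n)$ passes. For large constant factors this is tight by~\cite{ABKNS}. Deletions are essential, since without them a greedy matching gives a $2$-approximation in one pass. The same proof closes the one-pass gap of~\cite{AKL} for all subpolynomial factors, up to $n^{o(1)}$.

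\begin{theorem}\label{thm:one}
A randomized one-pass dynamic streaming algorithm that approximates the minimum vertex cover size, or the maximum matching size, within a factor $n^{o(1)}$ needs $n^{2-o(1)}$ bits of space, even on bipartite graphs.
\end{theorem}

Both lower bounds follow from a single tradeoff, Theorem~\ref{thm:main}. Its consequence for parallel algorithms is given in Section~\ref{sec:sketch}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} We write $[t]=\{1,\dots,t\}$, and $\log$ is to base $2$. The minimum size of a vertex cover of $G$ is $\opt(G)$. An $\alpha$-approximation of it is a number in $[\opt(G),\alpha\cdot\opt(G)]$. In a bipartite graph $\opt(G)$ equals the maximum matching size, so our lower bounds need only mention vertex cover. The indicator vector of a set $S$ is $\one_S$, and $\one_e=\one_{\{e\}}$.

\paragraph{Dynamic streams.} A dynamic stream on the vertex set $[n]$ is a sequence of polynomially many edge insertions and deletions. The multiplicity of an edge must never be negative, and may exceed one. At the end of the stream all multiplicities must be $0$ or $1$, and they define the input graph $G$.

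A $p$-pass algorithm with space $S$ reads the stream $p$ times while keeping an $S$-bit state, and computes its output from the final state. Its transitions and output may depend arbitrarily on $n$, on the pass number, and on a random string that is not charged to its space. It must be correct with probability $2/3$ on every stream. On invalid sequences of updates we let it behave in some arbitrary fixed way.

\paragraph{Distance and information.} The total variation distance of two distributions is
\begin{equation}\label{eq:tv}
\TV(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|=\Ex_{x\sim P}\Big[\big(1-Q(x)/P(x)\big)_+\Big].
\end{equation}
It is jointly convex, and it bounds the difference between the expectations of any $[0,1]$-valued function. Suppose a bit $B$ equals $1$ with probability $\rho\le1/2$, and $\Pi$ has law $P_b$ given $B=b$. Applying Pinsker's inequality to $P_1$ and the law of $\Pi$ gives
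\begin{equation}\label{eq:pinsker}
I(B;\Pi)\ \ge\ 2\rho(1-\rho)^2\,\TV(P_0,P_1)^2\ \ge\ \tfrac{\rho}{2}\,\TV(P_0,P_1)^2 .
\end{equation}
If $B_1,B_2,\dots$ are independent and $\Pi$ is a string of $s$ bits, then $\sum_jI(B_j;\Pi)\le s$.

\section{A Lower Bound for Vertex Cover}

We begin with an overview and then define the hard distribution. The main step is a lemma about two-party protocols, from which we deduce the streaming lower bounds. The last two subsections give the matching algorithm and the extension to linear sketches.

\subsection{Overview of the Proof}

The input consists of many randomly placed copies of a small gadget, together with noise. The gadget either has a perfect matching or has a very small vertex cover. Every noise edge touches one of a few \emph{hubs}, so the noise hardly changes the optimum.

Hubs come in levels $1,\dots,r$, and the noise degree of each level is roughly the fourth root of the previous one. An algorithm can recognize the hubs of level $1$ by their degrees. Until it has done so, their edges mask the hubs of level $2$, and so on. Thus it can peel off one level at a time, and while any level remains it cannot recover the sparse graph underneath. It can, however, explore the neighborhoods of a few chosen vertices.

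Our \emph{locality lemma} shows that little else is possible. Split the input into two additive shares held by two players. If a small graph is planted at random with some of its vertices known, then the players' transcript is almost unaffected by the planted edges far from the known vertices. The proof compares a typical edge $e$ with an edge between two hubs of level $i$. There are too many edges of the second kind for a short transcript to depend on a typical one. The player who speaks in round $i$ does not notice when the endpoints of $e$ are turned into such hubs. Finally, the rectangle property lets us compute the influence of $e$ on the \emph{listener's} view from the \emph{speaker's} view. So the bound for edges between hubs transfers to $e$.

It remains to find a gadget whose two versions differ only far from any given vertex. Two long paths with an even number of vertices can be changed into two with an odd number by crossing them at any point. This changes the optimum only slightly, but a tensor power makes the gap large. We pass between the two inputs by changing one tensor factor of one copy at a time. Each change is the parity of many independent crossings, so an XOR lemma makes it detectable with advantage at most $1/n^2$.

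\paragraph{Comparison with~\cite{A17}.} A phase of Assadi's algorithm peels high-degree vertices until the maximum degree has dropped from $\Delta$ to $\sqrt\Delta$. Our noise is modeled on these phases. Its degree scales are far enough apart that a sampled induced subgraph that resolves one scale says little about the next.

\paragraph{Comparison with~\cite{DK,ABKNS}.} Hiding an edge behind random edges that few vertices cover is an idea of Dark and Konrad~\cite{DK}. Assadi, Behnezhad, Konrad, Naidu and Sundaresan~\cite{ABKNS} developed a recursive version for multiple passes; see also~\cite{AKNS}. Recursive arguments of this type show that a typical small subinstance stays unsolved. That is enough for search problems, but an estimator may need to solve only one subinstance of its choice. Our noise is independent of the planted graph, is not divided into subinstances, and is analyzed without round elimination.

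\paragraph{Comparison with~\cite{AN,KMNT}.} Parity gadgets are standard in streaming lower bounds for estimation~\cite{VY,EHLMO}. We take from Assadi and N~\cite{AN} both the streaming XOR lemma and its combination with a hybrid argument over copies. Their lower bounds concern sublinear space and factors close to $1$. Locally indistinguishable graphs with very different matching sizes were constructed by Kapralov et al.~\cite{KMNT}, in the spirit of~\cite{KMW}. We use tensor powers because the two graphs must also be connected by a short sequence of crossings.

\subsection{The Hard Distribution}\label{sec:dist}

We prove the following tradeoff.

\begin{theorem}\label{thm:main}
Let $p\ge1$ be an integer, let $0<\delta\le1$, and let $2\le\alpha\le n^{(\delta/400^p)^4}$. Suppose a $p$-pass dynamic streaming algorithm distinguishes, with probability $2/3$, bipartite graphs with $\opt(G)\ge n/5$ from bipartite graphs with $\opt(G)\le n/(10\alpha)$. Then it uses more than
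\[
n^{1+(1-\delta)/16^{p-1}}
\]
bits of space. This holds even for streams of length $O(n^4)$ in which all insertions precede all deletions.
\end{theorem}

\paragraph{Parameters.} For the noise, set
\[
r=2p-1,\qquad \beta=4^{1-r},\qquad D=n^{\delta\beta/12},\qquad M=100n^2,
\]
\[
\Delta_i=n^{4^{1-i}},\quad \rho_i=\frac{\Delta_i}{2n}\quad(i\in[r]),\qquad \rho_{r+1}=\rho_\infty=0,\qquad s=\frac{n\Delta_r}{D^{11}} .
\]
Then $\Delta_r=n^\beta\ge D^{12}$, and the space bound in Theorem~\ref{thm:main} equals $s/D$. For the gadget, let $K$ be the least odd integer that is at least $96/(\delta\beta)$, and set
\[
\ell=K(2r+1)+2,\qquad m=\lceil2\ell^2\ln(8\alpha)\rceil,\qquad h=25\ell^{2m},\qquad N=\lfloor n/(4\ell^m)\rfloor .
\]
The integer $\ell$ is odd, and $96/(\delta\beta)\le\ell\le392p/(\delta\beta)\le400^p/\delta$. Hence $\ln\alpha\le(\ln n)/\ell^4$. Since $m\le12\ell^2\ln\alpha$ and $18\ln\ell\le\ell$,
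\[
\ln h\ \le\ 3m\ln\ell\ \le\ 2\ell^3\ln\alpha\ \le\ \frac{2\ln n}{\ell}\ \le\ \frac{\ln D}{4}.
\]
We will use the following consequences:
\begin{equation}\label{eq:params}
\max\{200\alpha,\ r2^m,\ (2\ell)^m,\ 2p\ell^m\}\le h\le D^{1/4},\qquad n/5\le N\ell^m\le n/4 .
\end{equation}

\paragraph{The noise.} A \emph{frame} is a collection of edge-disjoint complete bipartite graphs on subsets of $[n]$, called \emph{blocks}. Their edges are called \emph{entries}, and $\cE$ is the set of all entries. A \emph{line} consists of the entries of one block that are incident on one vertex. So $|\cE|\le n^2$, every entry lies on two lines, and every line has at most $n$ entries.

\begin{framed}
\noindent$\Hide(H)$. Inputs for two players that hide a set $H\subseteq\cE$.
\begin{enumerate}
\item Give each line an independent \emph{level}. It equals each $i\in[r]$ with probability $1/D$, and is $\infty$ otherwise. Call this assignment $\lambda$. The level $\lambda(e)$ of an entry $e$ is the smaller of the levels of its two lines.
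\item Put each entry $e$ into the \emph{noise} $R$ independently with probability $\rho_{\lambda(e)}$. Let $G=H\cup R$.
\item Give Alice a uniformly random $X\in\ZZ_M^{\cE}$, and give Bob $Y=X-\one_G\in\ZZ_M^{\cE}$.
\end{enumerate}
\end{framed}

Each of $X$ and $Y$, taken alone, is uniform and independent of $(\lambda,R)$. For fixed $H$, different blocks are independent.

\paragraph{The gadget.} For $z\in\{0,1\}^K$ we define a graph $P(z)$. Its vertices are $(0,0)$, $(\ell,0)$, and the pairs $(j,b)$ with $j\in[\ell-1]$ and $b\in\{0,1\}$. The first coordinate of a vertex is its \emph{position}. For $j\in[\ell]$, \emph{link} $j$ is the pair of positions $\{j-1,j\}$.

Links $1$ and $\ell$ each carry the single edge from $(j-1,0)$ to $(j,0)$. The other links are divided into $K$ consecutive \emph{segments} of $2r+1$ links. The middle link of segment $t$ joins $(j-1,b)$ to $(j,b\oplus z_t)$ for both values of $b$. Every other link of a segment joins $(j-1,b)$ to $(j,b)$ for both values of $b$.

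The graph $P(z)$ is bipartite, with $\ell$ vertices at even positions and $\ell$ at odd positions. Up to an isomorphism that preserves positions, it depends only on $z_1\oplus\dots\oplus z_K$. Fix representatives $P_0$ and $P_1$ for the two parities. The graph $P_0$ consists of paths with $\ell+1$ and $\ell-1$ vertices, and $P_1$ consists of two paths with $\ell$ vertices each.

For $\theta\in\{0,1\}^m$, let $F_\theta$ be the bipartite tensor product of $P_{\theta_1},\dots,P_{\theta_m}$. Its vertices are the $m$-tuples of vertices whose positions are all even or all odd. Two tuples are adjacent if they are adjacent in every coordinate. So $F_\theta$ has $2\ell^m$ vertices and at most $(2\ell)^m$ edges. The position of a tuple is the tuple of its positions. The number $c(u)$ of vertices at position $u$ does not depend on $\theta$.

Fix disjoint \emph{pools} $C_u\subseteq[n]$ with $|C_u|=2Nc(u)$. They fit, because their total size is $4N\ell^m$. Our frame has one block for each $m$-tuple of links. It joins the pool of the tuple of even ends to the pool of the tuple of odd ends. There are $\ell^m$ blocks, their union is bipartite, and each vertex lies in at most $2^m$ of them.

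\begin{framed}
\noindent$\cD(\Theta)$. A distribution on streams, for a matrix $\Theta\in\{0,1\}^{N\times m}$ with rows $\Theta_1,\dots,\Theta_N$.
\begin{enumerate}
\item Take the disjoint union of $F_{\Theta_1},\dots,F_{\Theta_N}$. Independently for each position $u$, map the vertices at position $u$ into $C_u$ by a uniformly random injection. Let $H$ be the image of the edge set.
\item Draw $(X,Y)$ from $\Hide(H)$, and read their coordinates as integers in $\{0,\dots,M-1\}$.
\item Going through the entries in a fixed order, block by block, insert $X(e)$ copies of each $e$. Then go through them again and delete $Y(e)$ copies of each $e$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:gap}
With probability at least $0.99$, the stream is valid and its final graph is $G=H\cup R$. If $\Theta$ is all zeros, then $\opt(G)\ge n/5$. If $\Theta$ is all ones, then $\opt(G)\le n/(10\alpha)$ with probability at least $0.99$.
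\end{lemma}
\begin{proof}
We have $X-Y=\one_G$ over the integers unless $X(e)=0$ for some $e\in G$. That event has probability at most $n^2/M=0.01$.

The graph $P_0$ has a perfect matching, and so does its tensor power. If $\Theta$ is all zeros, $H$ therefore contains a matching of size $N\ell^m\ge n/5$.

Now let $\theta$ be all ones. Choosing one of the two paths in each coordinate splits $F_\theta$ into $2^m$ parts with no edges between them. Each path has sides of sizes $(\ell+1)/2$ and $(\ell-1)/2$. So in each part, the sizes of the two sides have product $((\ell^2-1)/4)^m$. Taking the smaller side of every part gives
\[
\opt(F_\theta)\le(\ell^2-1)^{m/2}\le\ell^me^{-m/(2\ell^2)}\le\ell^m/(8\alpha).
\]
Hence $\opt(H)\le n/(32\alpha)$ when $\Theta$ is all ones. The noise is covered by taking one vertex for each line of finite level. By~\eqref{eq:params}, the expected number of such lines is at most $r2^mn/D\le n/h^3$. It exceeds $n/(32\alpha)$ with probability at most $32\alpha/h^3\le0.01$.
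\end{proof}

\subsection{Locality of Protocols with Few Rounds}\label{sec:local}

In this subsection the frame is arbitrary. Fix a deterministic protocol on $\ZZ_M^\cE\times\ZZ_M^\cE$ in which Alice and Bob alternately send $r+1$ messages, starting with Alice. The messages have fixed lengths that sum to at most $s$.

\begin{lemma}[Locality]\label{lem:local}
Let $H_0\subseteq H_1\subseteq\dots\subseteq H_{r+1}\subseteq\cE$ be random sets, independent of the randomness of $\Hide$. Suppose that $|H_{r+1}\setminus H_0|\le h$ always, and that for all $i\in[r]$ and $e\in\cE$,
\[
\Pr[\,e\in H_{r+1}\setminus H_i\mid H_{i-1}\,]\le h^2/n^2 .
\]
Then the laws of the transcript on $\Hide(H_r)$ and on $\Hide(H_{r+1})$ are at distance at most $3/\sqrt D$.
\end{lemma}

We first study fixed sets $H$. Let $W_i$ be the input of the player who sends message $i$. Thus
\[
W_i=W_{i+1}+\sigma_i\one_G,\qquad\text{where }\sigma_i=(-1)^{i+1}.
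\]
Let $\Pi_i$ denote the first $i$ messages. The \emph{view} in round $i$ is
\[
\cV_i=\big(W_i,\ \Pi_{i-1},\ \{e\in R:\lambda(e)\ge i\}\big).
\]
It determines $\Pi_i$. Its third component is used only in the analysis.

The next two quantities are defined for a fixed assignment $\lambda$, which we omit from the notation. First, $d_i(H,H')$ is the distance between the laws of $\cV_i$ in $\Hide(H)$ and in $\Hide(H')$, given $\lambda$. Since $W_1$ is uniform and independent of $R$, we have $d_1=0$.

Second, for $i\in[r]$ let $T=\{f\in\cE\setminus H:\lambda(f)=i\}$. Let $\zeta$ be the indicator of a random subset of $T$ that contains each entry independently with probability $\rho_i$. For $w,g\in\ZZ_M^\cE$, let $\nu(w,g)$ be the law of $\Pi_i$ on the inputs $W_{i+1}=w$ and $W_i=w+\sigma_i(g+\zeta)$. In $\Hide(H)$, the law of $\Pi_i$ given $W_{i+1}$ and $R\setminus T$ is exactly $\nu(W_{i+1},\one_{G\setminus T})$. Define the \emph{influence} of an entry $e$ with $\lambda(e)>i$ by
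\[
\psi_i(H,e)=\Ex\Big[\TV\big(\nu(W_{i+1},\one_{G\setminus T}),\ \nu(W_{i+1},\one_{G\setminus T}+\one_e)\big)\Big],
\]
where the expectation is over $\Hide(H)$ given $\lambda$. If $\lambda(e)\le i$, put $\psi_i(H,e)=0$.

The influence controls the view in round $i+1$, and is itself controlled by the view in round $i$.

\begin{claim}\label{clm:transfer}
Let $i\in[r]$ and $\lambda(e)>i$.
\begin{enumerate}
\item[(a)] If $e\notin H$, then $d_{i+1}(H,H\cup\{e\})\le\psi_i(H,e)$.
\item[(b)] If $H$ and $H'$ contain the same entries of level $i$, then $|\psi_i(H,e)-\psi_i(H',e)|\le d_i(H,H')$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) The sets $H$ and $H\cup\{e\}$ give the same $T$, and the same law of $(W_{i+1},R\setminus T)$. Condition on this pair. If $e\in R$, the two laws of $\Pi_i$ coincide. Otherwise they are the two laws compared in the definition of $\psi_i(H,e)$. The view $\cV_{i+1}$ is a function of $W_{i+1}$, $R\setminus T$ and $\Pi_i$, so (a) follows.

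(b) The inputs on which $\Pi_i=\pi$ form a rectangle $\{W_i\in A_\pi,\ W_{i+1}\in B_\pi\}$. Put $a_\pi(x)=\Pr_\zeta[x+\sigma_i\zeta\in A_\pi]$. Then $\nu(w,g)$ gives $\pi$ probability $a_\pi(w+\sigma_ig)$ if $w\in B_\pi$, and probability $0$ otherwise. Let
\[
U=W_{i+1}+\sigma_i\one_{G\setminus T}=W_i-\sigma_i\one_{R\cap T}.
\]
We always have $W_{i+1}\in B_{\Pi_i}$. So~\eqref{eq:tv}, applied conditionally on $(W_{i+1},R\setminus T)$, gives
\[
\psi_i(H,e)=\Ex\left[\left(1-\frac{a_{\Pi_i}(U+\sigma_i\one_e)}{a_{\Pi_i}(U)}\right)_+\right].
\]
Both $\Pi_i$ and $U$ are determined by $\cV_i$. Hence $\psi_i(H,e)$ is the expectation of a $[0,1]$-valued function of $\cV_i$. This function depends on $H$ only through $T$, so it is the same function for $H'$.
\end{proof}

Suppose that $H\subseteq H'\subseteq H''$ and that every entry of $H''\setminus H$ has level greater than $i$. Add the entries of $H''\setminus H'$ to $H'$ one at a time, and apply both parts of the claim at each step. This gives
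\begin{equation}\label{eq:chain}
d_{i+1}(H',H'')\ \le\sum_{e\in H''\setminus H'}\psi_i(H,e)\ +\ |H''\setminus H'|\cdot\max_{H\subseteq J\subseteq H''}d_i(H,J).
\end{equation}
Now take $H'=H$ and use induction on $i$, starting from $d_1=0$. For every set $Z$ of at most $b$ entries, all of level at least $i$, we obtain
\begin{equation}\label{eq:unroll}
d_i(H,H\cup Z)\ \le\ \sum_{j<i}b^{\,i-1-j}\sum_{f\in Z\setminus H}\psi_j(H,f).
\end{equation}

Next we bound the average influence when the levels are random.

\begin{lemma}\label{lem:influence}
For every $i\in[r]$ and every fixed $H\subseteq\cE$,
\[
\frac1{n^2}\sum_{e\in\cE\setminus H}\Ex_\lambda\big[\psi_i(H,e)\big]\ \le\ \varphi_i:=\frac1{D^4}\sqrt{\frac{\Delta_r}{\Delta_i}} .
\]
\end{lemma}
\begin{proof}
We use induction on $i$, so assume the bound for all smaller indices.

\emph{Entries between two hubs.} Let $Q(\lambda)$ be the set of entries outside $H$ whose two lines both have level $i$. Consider $\Hide(H)$ given $\lambda$, and condition on $W_{i+1}$ and $R\setminus Q(\lambda)$. For $e\in Q(\lambda)$, take the distance between the laws of $\Pi_i$ given $e\in R$ and given $e\notin R$. Let $\chi(\lambda,e)$ be the expectation of this distance over $W_{i+1}$ and $R\setminus Q(\lambda)$.

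Under the conditioning, the events $e\in R$ for $e\in Q(\lambda)$ are independent and have probability $\rho_i$. The string $\Pi_i$ has at most $s$ bits. So~\eqref{eq:pinsker} and Jensen's inequality give, for every $\lambda$,
\begin{equation}\label{eq:info}
\sum_{e\in Q(\lambda)}\chi(\lambda,e)^2\le 2s/\rho_i .
\end{equation}

\emph{Turning the endpoints of an entry into hubs.} Let $e\notin H$ and $\lambda(e)>i$. Let $\lambda^e$ be obtained from $\lambda$ by resetting both lines through $e$ to level $i$. The entries whose level changes are those on these two lines that had level greater than $i$. Let $Z_e$ contain each such entry $f\ne e$ independently with probability
\[
\frac{\rho_i-\rho_{\lambda(f)}}{1-\rho_{\lambda(f)}}\ \le\ \rho_i .
\]
If $R$ is the noise for $\lambda$, then on the entries other than $e$, the set $R\cup Z_e$ is distributed as the noise for $\lambda^e$. We claim that
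\begin{equation}\label{eq:convert}
\psi_i(H,e)\ \le\ \Ex_{Z_e}\big[d_i(H,H\cup Z_e)\big]+\rho_{i+1}+\chi(\lambda^e,e),
\end{equation}
where $\psi_i$ and $d_i$ refer to $\lambda$.

The set $Z_e$ has no entry of level $i$ under $\lambda$. So $H$ and $H\cup Z_e$ give the same set $T$, and by Claim~\ref{clm:transfer}(b) it suffices to bound $\Ex_{Z_e}[\psi_i(H\cup Z_e,e)]$ by the last two terms of~\eqref{eq:convert}. The event $e\in R$ contributes at most $\rho_{i+1}$. Given $e\notin R$, the two laws in the definition of the influence can be described in terms of $\Hide(H)$ with levels $\lambda^e$. They are the laws of $\Pi_i$ given $W_{i+1}$ and the noise outside $T\cup\{e\}$, with $e$ absent from the noise in one and present in the other. Now $Q(\lambda^e)\subseteq T\cup\{e\}$, so the definition of $\chi(\lambda^e,e)$ conditions on all these variables and possibly on further noise bits. These bits are independent of the rest. By convexity, conditioning on them cannot decrease the expected distance. This proves~\eqref{eq:convert}.

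We now sum~\eqref{eq:convert} over the entries $e\notin H$ with $\lambda(e)>i$, divide by $n^2$, and average over $\lambda$. We treat the three terms in turn.

\emph{The first term.} The size of $Z_e$ has mean and variance at most $2n\rho_i=\Delta_i$. By Chebyshev's inequality it exceeds $2\Delta_i$ with probability at most $1/\Delta_i$. Otherwise~\eqref{eq:unroll} applies with $b=2\Delta_i$. An entry $f$ shares a line with at most $2n$ entries, so $\sum_e\Pr[f\in Z_e]\le\Delta_i$ for every $\lambda$. By the induction hypothesis, the first term contributes at most
\[
\frac1{\Delta_i}+\sum_{k=1}^{i-1}\Delta_i(2\Delta_i)^{k-1}\varphi_{i-k}.
\]
We have $\Delta_i(2\Delta_i)^{k-1}\le\Delta_i^{2k-1}$. Since $4^k\ge6k-2$, we also have $\varphi_{i-k}\le\Delta_i^{(1-4^k)/2}\le\Delta_i^{3/2-3k}$. So the contribution is at most $\Delta_i^{-1}+\sum_{k\ge1}\Delta_i^{1/2-k}\le3\Delta_i^{-1/2}$.

\emph{The second term} contributes at most $\rho_{i+1}\le\Delta_i^{1/4}/n\le\Delta_i^{-1/2}$.

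\emph{The third term.} Fix $e\notin H$. Given $\lambda(e)>i$, the assignment $\lambda^e$ is distributed as $\lambda$ conditioned on $e\in Q(\lambda)$. That event has probability $D^{-2}$. Therefore, by~\eqref{eq:info},
\[
\Ex_\lambda\Bigg[\sum_{e\notin H:\ \lambda(e)>i}\chi(\lambda^e,e)^2\Bigg]\le D^2\,\Ex_\lambda\Bigg[\sum_{e\in Q(\lambda)}\chi(\lambda,e)^2\Bigg]\le\frac{2D^2s}{\rho_i}=\frac{4n^2\Delta_r}{D^9\Delta_i}.
\]
By Cauchy--Schwarz and $|\cE|\le n^2$, the third term contributes at most $2D^{-1/2}\varphi_i$.

Finally, $\Delta_r\ge D^{12}$ gives $\Delta_i^{-1/2}\le D^{-2}\varphi_i$. The total is at most $(4D^{-2}+2D^{-1/2})\varphi_i\le\varphi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Call the outcome of $\lambda$ and $H_0,\dots,H_{r+1}$ \emph{clean} if every entry of $H_{r+1}\setminus H_0$ has level $\infty$. By~\eqref{eq:params}, it fails to be clean with probability at most $2rh/D\le2/\sqrt D$. For $i\in[r+1]$, define
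\[
\gamma_i=\max_{H_{i-1}\subseteq J\subseteq H_{r+1}}d_i(H_{i-1},J)
\]
on clean outcomes, and $\gamma_i=0$ on the others. Then $\gamma_1=0$. Inequality~\eqref{eq:chain}, with $H=H_{i-1}$ and $H'=H_i$, gives
\[
\gamma_{i+1}\le\sum_{e\in H_{r+1}\setminus H_i}\psi_i(H_{i-1},e)+h\gamma_i .
\]
Condition on $H_{i-1}$. The set $H_{r+1}\setminus H_i$ is independent of $\lambda$, is disjoint from $H_{i-1}$, and contains each entry with probability at most $h^2/n^2$. So Lemma~\ref{lem:influence} yields $\Ex[\gamma_{i+1}]\le h^2\varphi_i+h\Ex[\gamma_i]$. Since $\varphi_{r-k}=D^{-4}\Delta_r^{(1-4^k)/2}\le D^{-4-2k}$ and $h\le D$,
\[
\Ex[\gamma_{r+1}]\le\sum_{k=0}^{r-1}h^{k+2}\varphi_{r-k}\le 2D^{-2}.
\]
The view $\cV_{r+1}$ determines the whole transcript. By convexity, the distance in the lemma is at most $\Ex[d_{r+1}(H_r,H_{r+1})]\le2/\sqrt D+2D^{-2}\le3/\sqrt D$.
\end{proof}

\subsection{From Protocols to Streams}

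We need the streaming XOR lemma of~\cite{AN} in a form that allows the instances to be interleaved, so we include a proof. For a uniform bit $z$ and a transcript $\Pi$, the \emph{advantage} of $\Pi$ on $z$ is $\Ex\big|\Ex[(-1)^z\mid\Pi]\big|$. It equals the distance between the laws of $\Pi$ given $z=0$ and given $z=1$.

\begin{lemma}\label{lem:xor}
Let $(z_t,X_t,Y_t)$, for $t\in[K]$, be independent triples of finite random variables, where each $z_t$ is a uniform bit. Suppose that $2K$ players, each holding one $X_t$ or one $Y_t$, run a deterministic blackboard protocol in which the writer of each bit is fixed in advance. Suppose that for each $t$, every two-party protocol on $(X_t,Y_t)$ that follows the speaking order of pair $t$ has advantage at most $\varepsilon$ on $z_t$. Then the blackboard has advantage at most $\varepsilon^K$ on $z_1\oplus\dots\oplus z_K$.
\end{lemma}
\begin{proof}
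The inputs consistent with a prefix of the blackboard form a product of rectangles, one for each pair. Given the prefix, the triples are therefore independent, and each is conditioned only on its own rectangle. Let $v_t$ be the largest expected final value of $|\Ex[(-1)^{z_t}\mid\text{rectangle of pair }t]|$ that pair $t$ can reach alone, starting from its current rectangle and using its remaining turns.

Suppose the next bit is written by a player of pair $t$. Given the prefix, this bit is a function of that player's input, so it is one of the moves allowed in the definition of $v_t$. Hence $v_t$ does not increase in expectation, and the other values do not change. So $\prod_tv_t$ is a supermartingale. It starts at a value of at most $\varepsilon^K$. By conditional independence, it ends at $|\Ex[(-1)^{z_1+\dots+z_K}\mid\text{blackboard}]|$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Let $\Theta$ and $\Theta'$ differ in one coordinate. For every $p$-pass algorithm with space $S\le s/D$, the laws of the output on $\cD(\Theta)$ and on $\cD(\Theta')$ are at distance at most $1/n^2$.
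\end{lemma}
\begin{proof}
By convexity we may fix the random string of the algorithm. Suppose the matrices differ in column $k$ of some row. Call the gadget of that row \emph{special}. Replace its $k$-th factor by $P(z)$, for a uniform $z\in\{0,1\}^K$, and generate the stream as before. The placement is uniform within each pool, so isomorphisms that preserve positions do not change the law of $H$. Thus conditioning on the two values of $z_1\oplus\dots\oplus z_K$ gives exactly $\cD(\Theta)$ and $\cD(\Theta')$. It suffices to bound the advantage of the output on this parity.

\emph{Splitting the input.} Assign a block to segment $t$ if its $k$-th link lies in that segment. The remaining blocks, whose $k$-th link is $1$ or $\ell$, are \emph{end blocks}. Condition on the following data, which are jointly independent of $z$:
\begin{itemize}
\item the placement of all gadgets other than the special one;
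\item the placement of the special vertices whose $k$-th position is $0$, $\ell$, or an end of a segment;
\item the coordinates of $X$ and $Y$ in the end blocks.
\end{itemize}
Let $(X_t,Y_t)$ be the restriction of $(X,Y)$ to the blocks of segment $t$. It is now determined by $z_t$, by the placement of the special vertices whose $k$-th position is interior to segment $t$, and by the randomness of $\Hide$ in these blocks. Different segments have disjoint blocks and disjoint interior pools. So the triples $(z_t,X_t,Y_t)$ are independent.

The $2K$ players can simulate the algorithm. Whoever holds the insertions or the deletions of the next block processes them and writes the new state on the blackboard. The end blocks are known to everyone. Within a pass, all turns of the holder of $X_t$ come before all turns of the holder of $Y_t$. So the speaking order of pair $t$ consists of $2p=r+1$ alternating messages, starting with Alice. Their total length is at most $2p\ell^mS\le s$.

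\emph{One segment.} Consider any two-party protocol with this speaking order, on the frame formed by the blocks of segment $t$. Give the links of the segment, in order, the \emph{depths}
\[
1,\ 2,\ \dots,\ r,\ r+1,\ r,\ \dots,\ 2,\ 1 .
\]
Let $H_0$ be the set of edges of the other gadgets in this frame. Let $H_i$ consist of $H_0$ and the special edges whose $k$-th link has depth at most $i$. Then $(X_t,Y_t)$ is drawn from $\Hide(H_{r+1})$, and $|H_{r+1}\setminus H_0|\le(2\ell)^m\le h$.

Fix $z_t$ and $i\in[r]$, and consider a special edge of depth greater than $i$. The $k$-th positions of its endpoints are at distance at least $i$ from both ends of the segment. The set $H_{i-1}$ depends only on placements at distance at most $i-1$ from an end. Given $H_{i-1}$, the two endpoints are therefore placed independently, each uniformly among the at least $N$ vertices of its pool that the other gadgets leave free. So the edge lands on any given entry with probability at most $1/N^2\le h/n^2$. There are at most $h$ special edges, and hence Lemma~\ref{lem:local} applies.

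Only the edges of depth $r+1$ depend on $z_t$, so $H_r$ has the same law for both values of $z_t$. Applying the lemma for each value shows that the advantage on $z_t$ is at most $6/\sqrt D\le D^{-1/4}$.

By Lemma~\ref{lem:xor}, the advantage on the parity is at most $D^{-K/4}=n^{-\delta\beta K/48}\le n^{-2}$. Averaging over the conditioned data completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the algorithm has space at most $s/D$. Change $\Theta$ from all zeros to all ones, one coordinate at a time. This takes $Nm\le n$ steps. By Lemma~\ref{lem:hybrid}, the probability that the algorithm reports a large optimum changes by at most $1/n$ in total. By Lemma~\ref{lem:gap}, this probability is at least $2/3-0.01$ at the start and at most $1/3+0.02$ at the end. This is a contradiction. Every stream used has length at most $2M|\cE|=O(n^4)$, with all insertions first.
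\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one} and of the lower bound in Theorem~\ref{thm:passes}]
An $\alpha$-approximation separates the two cases of Theorem~\ref{thm:main}. Taking $p=1$ and an arbitrarily small constant $\delta$ gives Theorem~\ref{thm:one}.

For Theorem~\ref{thm:passes}, take $\delta=1/2$, and let $p$ be the largest integer with $16\cdot400^{4p}\le\log n/\log\alpha$. If $p<1$, the ratio $\log n/\log\alpha$ is bounded and there is nothing to prove. Otherwise Theorem~\ref{thm:main} applies. Since $16^p\le(\log n)^{1/8}$, it shows that $p$ passes require more than $n\cdot2^{(\log n)^{7/8}}$ bits. So for large $n$, an algorithm with $\Ot(n)$ space makes more than $p=\Omega(\log(\log n/\log\alpha))$ passes.
\end{proof}

\subsection{A Streaming Implementation of Round Compression}\label{sec:upper}

For completeness we prove the upper bound in Theorem~\ref{thm:passes}. It needs no new idea. We compress the peeling process of Parnas and Ron~\cite{PR} into phases as in~\cite{A17}, using only one sampled subgraph per phase.

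Let $\tau_t=n/2^t$ and $q_t=\min\{1,c\log n/\tau_t\}$, for a large constant $c$. Let $S_1,S_2,\dots$ be independent sets, where $S_t$ contains each vertex independently with probability $q_t$. Start with $U_1=[n]$. Step $t$ peels the vertices of $U_t$ that have at least $q_t\tau_t$ neighbors in $S_t\cap U_t$. The remaining vertices form $U_{t+1}$.

The set $S_t$ is independent of $U_t$. By Chernoff bounds, with high probability, in every step $t\le\log n$ each peeled vertex has degree at least $\tau_t/2$ in $G[U_t]$, and each surviving vertex has degree at most $2\tau_t$. Then $G[U_t]$ has maximum degree at most $4\tau_t$, and so has at most $4\tau_t\cdot\opt(G)$ edges. Hence each step peels at most $16\cdot\opt(G)$ vertices.

Suppose $a$ steps have been performed. The next phase performs steps $a+1,\dots,b$, where $b$ is the least index with $\tau_b\le\sqrt{\tau_a}$. The subgraph induced on $U_{a+1}\cap(S_{a+1}\cup\dots\cup S_b)$ has in expectation at most
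\[
n\tau_a(2c\log n/\tau_b)^2=O(n\log^2n)
\]
edges. With probability $1-O(1/\log n)$ it has at most $n\log^3n$ edges, and then a linear sparse recovery sketch of $\Ot(n)$ bits finds it in one pass. This subgraph determines $S_t\cap U_t$ for all $a<t\le b$. A second pass counts the neighbors of every vertex in each of these sets, and the counts determine $U_{b+1}$.

We stop after the first phase that ends with $\tau_b\le\alpha/4$. This takes $O(\log(\log n/\log\alpha))$ phases and at most $\log n$ steps. A last pass finds the non-isolated vertices of $G[U_{b+1}]$. There are at most $(2\tau_b+1)\cdot\opt(G)$ of them. Together with the peeled vertices they form a vertex cover, whose size is at most
\[
(16\log n+\alpha/2+1)\cdot\opt(G)\le\alpha\cdot\opt(G)
\]
when $\alpha\ge34\log n$. The failure probability is $o(1)$. This completes the proof of Theorem~\ref{thm:passes}.

\subsection{Extension to Parallel Algorithms Based on Linear Sketches}\label{sec:sketch}

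Suppose the edges of $G$ are partitioned among any number of machines. In a \emph{sketching round of size $S$}, a coordinator chooses a homomorphism from $\ZZ^{\binom n2}$ to an abelian group of order at most $2^S$. The choice may depend on shared randomness and on earlier rounds. Each machine applies the map to its own edges, and the coordinator receives the sum. Integer matrices with polynomially bounded entries are included, since their outputs can be reduced modulo a large enough polynomial without losing information.

A streaming algorithm can simulate $p$ such rounds with $p$ passes and $pS$ bits. Our lower bounds therefore give the following statement, which involves only simple graphs and no deletions.

\begin{corollary}
Let $2\le\alpha\le\sqrt n$. A coordinator that $\alpha$-approximates $\opt(G)$ with probability $2/3$, using only sketching rounds of size $\Ot(n)$, needs $\Omega(\log(\log n/\log\alpha))$ rounds, even on bipartite graphs. With one round and $\alpha=n^{o(1)}$, it needs a sketch of size $n^{2-o(1)}$.
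\end{corollary}

Every pass in Section~\ref{sec:upper} is a sketching round of size $\Ot(n)$, so that version of round compression is optimal in this class. The original algorithm of~\cite{A17} processes many subgraphs on separate machines and is not itself in the class. Whether unrestricted MPC algorithms with $\Ot(n)$ memory per machine can use $o(\log\log n)$ rounds remains open, as far as we know. We also leave open whether Theorem~\ref{thm:main} holds for streams in which the graph is simple at all times.

\end{document}
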